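\documentclass[journal,letterpaper,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{A Short Proof for Crowdsourced Classification\\
with XOR Queries and Unresponsive Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Pang,
Mahdavifar, and Pradhan: even if a constant fraction of the queries go
unanswered, $n$ binary labels can be recovered from an almost optimal number
of XOR queries of size $O(\log\frac1\epsilon\log n)$, where $\epsilon$
measures the gap to optimality. The original proof concatenates two codes
and cites a capacity theorem for each. We use one random matrix, one
convexity inequality, and a union bound. A second application of the same
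estimate reduces the query size to $O(\log n)$ with a constant independent
of $\epsilon$, and this order cannot be improved.
\end{abstract}

\section{Introduction}

\subsection{Crowdsourcing: Unresponsive Workers}
A taskmaster wants to learn the binary labels of $n$ items by sending
questions to a crowd. In the XOR model \cite{MP,PMP}, a question names a set
of items and asks for the sum of their labels modulo two. Questions should
be few, because each is paid for, and short, because a person has to answer
them. Some are never answered.

Suppose that the labels are i.i.d.\ $\mathrm{Ber}(p)$ and that each query is
lost with probability $r$. A query then yields at most $1-r$ bits on
average, so about $nH_b(p)/(1-r)$ queries are needed, where $H_b$ is the
binary entropy function. The main theorem of Pang, Mahdavifar, and Pradhan
\cite[Theorem~5]{PMP} says that this limit can be approached with queries of
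logarithmic size.

\subsection{Our Contributions}
We prove that theorem for all values of its parameters, with explicit
constants. The only result from probability or information theory that we
invoke is the weak law of large numbers.

We draw the queries independently. The answered queries are then again
independent random queries, so no erasure code is needed. What remains is to
show that $k$ such queries rule out every wrong typical labeling. By
convexity, a labeling with $w$ wrong labels survives with probability at
most
\[
 \Big(\frac{1+\delta}{2}\Big)^{k}+n^{-2w},
\]
where $\delta$ is proportional to $\epsilon$. The first term is summed over
the typical set, and the second gives a geometric series. The whole argument
consists of Proposition~\ref{prop:main} and the proof of
Theorem~\ref{thm:main}. Two further propositions, which that argument does
not use, determine the optimal order of the query size.

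\section{Preliminaries}

\subsection{Crowdsourcing and Query Matrices}
Throughout, $p\in(0,\frac12)$ and $r\in[0,1)$ are fixed, and $h=H_b(p)$, so
that $0<h<1$. The label vector $\X\in\F^n$ has i.i.d.\ $\mathrm{Ber}(p)$
entries. A nonadaptive \emph{querying scheme} consists of a matrix
$A\in\F^{m\times n}$ and a decoder. Each row of $A$ is a query, and its
\emph{size} is its Hamming weight. Each entry of $A\X$ is erased with
probability $r$, independently of everything else. The decoder sees which
queries were answered, and their answers. Let $P_e$ be the probability that
it does not output $\X$. As in \cite{PMP}, a sequence of schemes achieves
\emph{perfect recovery} if $P_e\to0$ as $n\to\infty$.

\subsection{Random Sparse Queries}
A \emph{random $\Delta$-query} is the vector
\[
 a=b_1e_{i_1}+\dots+b_\Delta e_{i_\Delta}\in\F^n ,
\]
where $e_1,\dots,e_n$ are the unit vectors, the indices $i_j$ are uniform in
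$\{1,\dots,n\}$, the $b_j$ are fair bits, and all choices are independent.
Its size is always at most $\Delta$.

Let $x,y\in\F^n$ differ in $w$ positions. If no index $i_j$ is one of these
positions, then $a\cdot x=a\cdot y$. For any other choice of the indices,
$a\cdot(x+y)$ is a nonempty sum of the $b_j$, hence a fair bit. Therefore
\begin{equation}\label{eq:one}
 \Pr(a\cdot x=a\cdot y)=\frac{1+(1-\frac wn)^\Delta}{2}
 \le\frac{1+e^{-\Delta w/n}}{2}.
\end{equation}
Parity calculations of this kind go back to Gallager \cite{Gal}. Sparse
matrices are generated by repeated random draws, column by column, in
\cite{Mac,MM}.

\subsection{Prior Work}
The query matrix in \cite{PMP} is a product of two matrices. One is a
low-density parity-check matrix that compresses the labels, supplied by
Sason and Urbanke \cite[Theorem~2.2]{SU}. The other is a low-density
generator matrix that corrects erasures, obtained from Kakhaki et al.\
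\cite[Theorem~5]{Kak} after a Chernoff bound excludes heavy rows. Most of
the work lies in those two theorems. A sequel on incorrect answers
\cite{PMP2} keeps the concatenation. In \cite{PMP3}, generator matrices of
logarithmic weight are assembled from short random codes, with a constant
that deteriorates near capacity.

Using a single random matrix and a single typical-set decoder is a known
idea. Ray et al.\ \cite[Theorem~4]{Ray} do so for a Bernoulli source and an
erasure channel, with no sparsity constraint. Our deduction of
Theorem~\ref{thm:main} from Proposition~\ref{prop:main} follows that
standard argument.

The closest precedents for Proposition~\ref{prop:main} concern sparse
hashing. Its form is that of the collision-resistance lemma of Muramatsu and
Miyake \cite[Lemma~1]{MM}. They verify its hypothesis for matrices of
logarithmic column weight by analyzing the average spectrum of the ensemble.
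Zhao et al.\ \cite{Zhao} and, independently, Asteris and Dimakis \cite{AD}
show that parity constraints of expected length $O(\log n)$ suffice for
approximate counting. Meel and Akshay \cite{MA} refine this using
isoperimetric inequalities. These works obtain finer estimates than we need,
and the distinction between near and far pairs is already present in them.
In \cite{Zhao} the collision sum is cut at a distance linear in $n$. Over so
long a range, the number of vectors at each distance has to be balanced
against the collision probability.

The step that we have not seen elsewhere is the use of
inequality~\eqref{eq:max} below, which makes this balancing unnecessary. It
spends the factor $\log\frac1\epsilon$ allowed by the theorem to keep the
bound $n^{-2w}$ valid until the collision probability is small enough to be
summed over the entire typical set. The trivial count $n^w$ then suffices.

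\section{Main Results}
We state the results and prove the theorem here. The propositions are proved
in Section~\ref{sec:proofs}.

\subsection{Noiseless Queries and Collisions}
\noindent\textbf{Problem Formulation:} A labeling $x$ and a set $T$ of
candidates are fixed, and $k$ random queries are all answered. We ask how
likely it is that a wrong candidate fits the answers.

\begin{proposition}\label{prop:main}
Let $n\ge2$, $k\ge1$, and $0<\delta\le\frac14$. Let the rows of
$Q\in\F^{k\times n}$ be independent random $\Delta$-queries, where
\[
 \Delta\ge\frac{4n}{k}\,\log_2\Big(\frac1\delta\Big)\ln n .
\]
Then, for every $x\in\F^n$ and every $T\subseteq\F^n$,
\[
 \Pr\big(\exists\,y\in T\setminus\{x\}:Qy=Qx\big)
 \le|T|\Big(\frac{1+\delta}2\Big)^{k}+\frac1{n-1}.
\]
\end{proposition}

\subsection{Unanswered Queries and Perfect Recovery}
The following is \cite[Theorem~5]{PMP}, with the query size made explicit.

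\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, perfect recovery is achieved by schemes with
\[
 m=\Big\lfloor\frac{n\,[h+\epsilon(1-h)]}{1-r}\Big\rfloor
\]
queries, each of size at most
\begin{equation}\label{eq:size}
 \Delta=\Big\lceil\frac4h\,
 \log_2\Big(\frac{4}{\epsilon(1-h)}\Big)\ln n\Big\rceil .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\delta=\epsilon(1-h)/4$ and $k=\lceil n(h+3\delta)\rceil$, so that
$hn\le k\le n$. Let
\[
 T=\{x\in\F^n:\Pr(\X=x)\ge2^{-n(h+\delta)}\}.
\]
Since probabilities sum to one, $|T|\le2^{n(h+\delta)}$. Let the rows of $A$
be $m$ independent random $\Delta$-queries. The decoder outputs a member of
$T$ that fits all the answers received, if there is one.

By the weak law of large numbers, two events have probability tending to
one. First, $\X\in T$, because the negative base-two log-probability of $\X$
is a sum of $n$ i.i.d.\ terms of mean $h$. Second, at least $k$ queries are
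answered, because the number of answers is binomial with mean
$n(h+4\delta)-O(1)$.

Condition on any value $x\in T$ of $\X$ and on any set of at least $k$
answered positions. Both are independent of $A$, so the first $k$ answered
rows are independent random $\Delta$-queries. As $n/k\le1/h$,
Proposition~\ref{prop:main} applies to them. Its first term satisfies
\begin{equation}\label{eq:far}
 |T|\Big(\frac{1+\delta}2\Big)^{k}
 \le2^{-2\delta n}(1+\delta)^n\le(e/4)^{\delta n}.
\end{equation}
The conditional error probability is thus at most
$(e/4)^{\delta n}+1/(n-1)$. Hence the average of $P_e$ over $A$ tends to
zero. For each $n$, fix a matrix $A$ that is no worse than the average.
\end{IEEEproof}

\smallskip
\noindent\textbf{Remark 1.} The size \eqref{eq:size} is at most
$(K_1+K_2\ln\frac1\epsilon)\ln n$, where $K_1$ and $K_2$ depend only on $p$.
This is the bound $O(\log\frac1\epsilon\log n)$ of \cite{PMP}, where the
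notation likewise absorbs an additive constant and the dependence on $p$.
Our constants do not depend on $r$. Neither proof gives an efficient
decoder.

\subsection{Optimal Query Size}
At the cost of one more step, the factor $\log\frac1\epsilon$ can be
removed. The analogous fact for approximate counting appears in
\cite[Theorem~2]{Zhao}.

\begin{proposition}\label{prop:free}
For every $\epsilon\in(0,1)$, Theorem~\ref{thm:main} remains true with
$\Delta=\lceil\frac8h\ln n\rceil$.
\end{proposition}

The factor $\log n$ has to stay when $r>0$. The reason is the
coupon-collector obstruction familiar from fountain codes \cite{Luby} and
parity queries \cite{Chung}.

\begin{proposition}\label{prop:lower}
Let $r\in(0,1)$ and $C>0$. Every sequence of schemes with at most $Cn$
queries, each of size at most $\ln n/(4C\ln\frac1r)$, has
$\liminf_{n\to\infty}P_e\ge p$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

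\subsection{Proof of Proposition \ref{prop:main}}
Put $\beta=(1+\delta)/2$ and $s=2\log_2(1/\delta)\ge4$. Since
$\beta^2\le\frac{25}{64}<\frac12$, we have $\beta^s\le\delta$. So the
function $f(u)=(1+u^s)/2$ satisfies $f(\beta)\le\beta$ and $f(1)=1$.
Monotonicity gives $f(u)\le\beta$ on $[0,\beta]$, and convexity gives
$f(u)\le u$ on $[\beta,1]$. That is,
\begin{equation}\label{eq:max}
 \frac{1+u^s}{2}\le\max\{\beta,u\}\qquad(0\le u\le1).
\end{equation}

Let $y$ be at Hamming distance $w\ge1$ from $x$, and take $u=n^{-2w/k}$. The
hypothesis reads $\Delta\ge2s(n/k)\ln n$, so $e^{-\Delta w/n}\le u^s$. By
\eqref{eq:one}, \eqref{eq:max}, and the independence of the rows,
\[
 \Pr(Qy=Qx)\le\max\{\beta,u\}^k\le\beta^k+n^{-2w}.
\]
At most $n^w$ vectors lie at distance $w$ from $x$. The sum over
$y\in T\setminus\{x\}$ is therefore at most
\[
 |T|\beta^k+\sum_{w\ge1}n^{-w}=|T|\beta^k+\frac1{n-1}.
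\]

\subsection{Proof of Proposition \ref{prop:free}}
Repeat the proof of Theorem~\ref{thm:main} with the new $\Delta$ and the
same $\delta$, $k$, and $T$. Only the bound on the conditional error
probability changes. Let $B$ be the Hamming ball of radius $\alpha n$ about
$x$, where $\alpha=\ln(1/\delta)/\Delta\to0$.

By \eqref{eq:one}, a vector outside $B$ fits a given answer with probability
at most $(1+\delta)/2$. So, by \eqref{eq:far}, the candidates in
$T\setminus B$ contribute at most $(e/4)^{\delta n}$.

Since $\Delta\ge8(n/k)\ln n$, Proposition~\ref{prop:main} applies to the set
$B$ with $\frac14$ in place of $\delta$. The standard bound
$|B|\le2^{nH_b(\alpha)}$, valid for $\alpha\le\frac12$, gives
$|B|=2^{o(n)}$. So the wrong candidates in $B$ contribute at most
$2^{o(n)}(5/8)^{hn}+1/(n-1)$. Both contributions tend to zero, uniformly in
$x$.

\subsection{Proof of Proposition \ref{prop:lower}}
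Put $\Delta=\ln n/(4C\ln\frac1r)$ and $D=2C\Delta$. The query matrix has at
most $C\Delta n$ ones, so at least $n/2$ items occur in at most $D$ queries
each. Each such item shares a query with at most $D\Delta$ others. Among
them we can therefore greedily choose a set $I$ of at least $n/(2D\Delta+2)$
items, no two of which share a query.

For $i\in I$, the events that no answered query contains $i$ are
independent, and each has probability at least $r^D=n^{-1/2}$. One of them
occurs with probability at least $1-\exp(-|I|/\sqrt n)\to1$. Given an
erasure pattern that hides item $i$ in this way, its label is independent of
the answers received. Any decoder then gets that label wrong with
probability at least $p$.

\section{Conclusion}
Independent random XOR queries of logarithmic size recover the labels at any
rate above the information-theoretic limit, even when workers are
unresponsive. One convexity inequality takes the place of the two capacity
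theorems in the original proof. The decoder used here searches the typical
set. It would be interesting to find an equally short analysis of a scheme
with the same parameters and a polynomial-time decoder.

\end{document}
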